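# On the Number of Passes Needed by Durrmeyer-Type Max-Min Neural Network Operators to Remove Salt and Pepper Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how well a fixed number $d$ of passes of Durrmeyer-type max-min neural network operators and their duals can recover a Lipschitz signal $f:[0,1]\to[0,1]$ from $n$ samples, when salt and pepper each have density at most $q\in(0,1/2)$. The sigmoidal functions may be tuned freely, and the averaging kernels are either fixed or bell-shaped of arbitrary width. Let $\rho=\log(1-q)/\log q$. The least worst-case mean absolute error has order $1$ for $d=1$, order $n^{\rho-1}\log n$ for $d=2$, and order
$$n^{-1}(\log n)^2\big(\log^{(d-2)}n\big)^{\rho/(1-\rho)}$$
for $d\ge3$, where $\log^{(k)}$ is the $k$-fold logarithm. The last order holds in every $L^p$ norm, $1\le p\le\infty$. Each additional pass thus improves the order. Durrmeyer averaging does not, since Kantorovich passes attain all these orders. Finally, we show that no number of Kantorovich passes attains the error $O(n^{-1}\log n)$ of the moving median.

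## 1. Introduction

Neural network (NN) operators activated by sigmoidal functions were first studied in linear form, see [5]. Following the pseudo-linear approach of Bede et al. [4], Aslan [2] introduced their max-min version. A Kantorovich variant was treated in [3] and a multivariate one in [14]. Recently, Şahin and Aslan [10] proposed the Durrmeyer-type operators, which on $[0,1]$ read
$$D_n^{(m)}(f;x)=\bigvee_{k=0}^{n-1}\frac{\int_0^1\chi(nt-k)f(t)\,dt}{\int_0^1\chi(nt-k)\,dt}\wedge\frac{\phi_\sigma(nx-k)}{\bigvee_{l=0}^{n-1}\phi_\sigma(nx-l)}.\tag{1.1}$$
Here $\vee$ and $\wedge$ denote maximum and minimum, and $\phi_\sigma(x)=\frac12(\sigma(x+1)-\sigma(x-1))$.

The theorems of [10] give convergence and rates for noiseless data. Denoising is examined there by experiment. The authors observe that a Kantorovich operator $K$ removes pepper but not salt, so that a second, dual pass $1-K(1-Kg)$ is needed, whereas one Durrmeyer pass appears to suppress both. This raises the question of how far the accuracy can be improved with $d$ passes, and whether the kernel $\chi$ can take the place of a pass.

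The main aim of this study is to answer this question for every fixed $d$. We consider sampled Lipschitz signals, noise densities up to $q<1/2$, and kernels that are fixed or bell-shaped. Put
$$\rho=\frac{\log(1-q)}{\log q}\in(0,1),\qquad \gamma=\frac{\rho}{1-\rho}.$$
Theorem 4.1 shows that one pass never converges. Two passes converge at a polynomial rate depending on $q$, which we find for $1\le p\le2$. For $d\ge3$ passes the exact order is $n^{-1}(\log n)^2(\log^{(d-2)}n)^\gamma$ in every $L^p$. Theorem 4.2 gives a lower bound of order $n^{-1}(\log n)^{1.388\ldots}$ for an unlimited number of Kantorovich passes.

The closest earlier work concerns compositions of running maxima and minima. Anguelov, Butler, Rohwer and Wild [1] compute output distributions of such compositions, and the robustness orders of particular ones as the noise density tends to zero. Frosini, Gridelli and Pascucci [6] give an upper bound for the expected uniform error of a two-step max-min filter under impulsive noise. We know of no earlier determination of the optimal error as a function of the number of passes, even without averaging kernels.

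Several ingredients are classical. Decomposition into level sets is standard in mathematical morphology [11]. Reducing error probabilities by alternating AND and OR goes back to Moore and Shannon [9], see also [12], and our factor $(\log n)^2$ is an analogue of their length-times-width bound. The doubling construction in Theorem 4.2 resembles the Cantor-like error patterns known from decoding [13].

## 2. Preliminaries on Neural Networks and Max-Min Filters

As in [10], $\sigma\in C^2(\mathbb R)$ is a nondecreasing sigmoidal function, concave on $[0,\infty)$, such that $\sigma-1/2$ is odd, $\sigma(3)>\sigma(1)$, and $\sigma(x)=O(|x|^{-1-\alpha})$ as $x\to-\infty$ for some $\alpha>0$. Then $w(j):=\phi_\sigma(j)/\phi_\sigma(0)$ is even, nonincreasing for $j\ge0$, and tends to $0$. Our lower bounds use only these properties of $w$.

Let $I_n=\{0,\dots,n-1\}$. We identify $u\in[0,1]^{I_n}$ with the step function equal to $u_i$ on $[i/n,(i+1)/n)$. Put
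$$\chi_j=\int_j^{j+1}\chi,\qquad Z_k=\sum_{i\in I_n}\chi_{i-k},\qquad Z=\sum_{|j|<n}\chi_j.$$
At the nodes $i/n$, the operator (1.1) becomes $D=MA$, where
$$(Au)_k=\frac1{Z_k}\sum_{i\in I_n}\chi_{i-k}u_i,\qquad (Mu)_i=\bigvee_{k\in I_n}u_k\wedge w(i-k).$$
The *dual* of a map $T$ is $T^*u=1-T(1-u)$. A *pass* is an operator $D=MA$ or $D^*=M^*A$, and a *filter* is a composition of passes. Filters are monotone and preserve constants. For $\chi=1_{[0,1]}$, the map $A$ is the identity, and we speak of a *Kantorovich pass*.

Both $\sigma$ and $\chi$ may depend on $n$ and on the pass. We fix $H\ge2$ and assume that each $\chi$ is nonnegative and integrable, has $\chi_0>0$, and satisfies one of the following conditions.

- **(K1)** $\chi$ is *bell-shaped*: it is symmetric about some $x_0\in[0,1]$ and nonincreasing on $[x_0,\infty)$.
- **(K2)** $\|\chi\|_1\le H\chi_0$.

Any fixed kernel allowed in [10] satisfies (K2) for a suitable $H$. Under (K1), the sequence $(\chi_j)$ is unimodal with maximum $\chi_0$, and $Z_k\ge\int_{x_0}^{x_0+n}\chi\ge Z/2$. In both cases, therefore,
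$$\sum_j|\chi_{j+1}-\chi_j|\le2H\chi_0,\qquad Z/H\le Z_k\le Z.\tag{2.1}$$

Let $\mathrm{Lip}$ be the set of $f:[0,1]\to[0,1]$ with Lipschitz constant at most $1$, and write $f_i=f(i/n)$. Fix $q\in(0,1/2)$. For $0\le q'\le q$, the data $Y_i$ are independent. Each equals $1$ (salt) with probability $q'$, equals $0$ (pepper) with probability $q'$, and equals $f_i$ otherwise. With $\|u\|_p^p=\frac1n\sum_i|u_i|^p$, define
$$\mathcal R_p(T)=\sup_{f\in\mathrm{Lip}}\ \sup_{0\le q'\le q}\big(\mathbb E\|TY-f\|_p^p\big)^{1/p}.$$
For $p=\infty$ we use $\mathbb E\|TY-f\|_\infty$. Note that $\mathcal R_p(T^*)=\mathcal R_p(T)\ge\mathcal R_1(T)$. Let $\mathcal E_{d,p}(n)$ be the infimum of $\mathcal R_p(T)$ over all filters with at most $d$ passes.

Throughout, $c,C>0$ depend only on $d,p,q,H$, and $n$ is sufficiently large. The letter $X$ denotes an i.i.d. binary sequence, on $I_n$ or $\mathbb Z$, with $\mathbb P(X_i=1)=q$. Taking $f=0$ gives
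$$\mathcal R_p(T)^p\ge\mathbb E\|TX\|_p^p\vee\mathbb E\|T^*X\|_p^p\qquad(p<\infty).\tag{2.2}$$
Sites in $[n/4,3n/4]$ are called *central*.

The *dilation* $\delta_r$ and the *erosion* $\delta_r^*$ are the running maximum and minimum over $[i-r,i+r]$. On $I_n$ the window is intersected with $I_n$. A *cascade* is a composition of such operators, and its *span* is $1+2\sum r_j$. Its outputs on $X$ are independent at sites whose mutual distances are at least the span.

We have $\delta_r=\delta_1^r$, and binary signals have the following evident property.

**(J)** Under $\delta_1$, each jump disappears or moves one site towards the zeros. Under $\delta_1^*$, it disappears or moves one site towards the ones. No jump is created, and the surviving jumps keep their order.

The *radius* of a pass is $r=\max\{j:w(j)>1/2\}$, and its *central weight* is $\lambda=\chi_0/Z$. For $0<t<1$,
$$1_{\{Mu>t\}}=\delta_{r(t)}1_{\{u>t\}},\qquad 1_{\{M^*u>t\}}=\delta^*_{r'(t)}1_{\{u>t\}},\tag{2.3}$$
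where $r(t)=\max\{j:w(j)>t\}$ and $r'(t)=\max\{j:w(j)\ge1-t\}$. If $t<1/2$, then $r'(t)\le r\le r(t)$. The *skeleton* of a filter is the cascade obtained by replacing each $D$ by $\delta_r$ and each $D^*$ by $\delta_r^*$.

**Lemma 2.1** (see [7, 8]).

1. (Harris) *Increasing events $E,F$ determined by finitely many $X_i$ satisfy $\mathbb P(E\cap F)\ge\mathbb P(E)\mathbb P(F)$.*
2. (Hoeffding) *For real $a_i$ and $t>0$, $\mathbb P(\sum a_i(X_i-q)\ge t)\le\exp(-2t^2/\sum a_i^2)$.*

**Lemma 2.2.** *Let $\xi$ be an i.i.d. binary sequence on $\mathbb Z$ with $\mathbb P(\xi_i=1)=\pi$, and let $\nu=2r+1$. The probability that $\delta_r^*\xi$ vanishes on $\ell$ given consecutive sites is at most $\exp(-\frac12(1-\pi)\ell\pi^\nu)$.*

*Proof.* The event $E_i=\{\xi_{i-r-1}=0,\ \xi_{i-r}=\dots=\xi_{i+r}=1\}$ has probability $(1-\pi)\pi^\nu$ and implies $(\delta_r^*\xi)_i=1$. Cut the sites into blocks of length $\nu$, the last possibly shorter, and keep the odd-numbered blocks. These contain at least $\ell/2$ sites. The events $E_i$ within one block are disjoint, and different kept blocks are independent. The claim follows from $1-x\le e^{-x}$. ∎

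**Lemma 2.3.** *Let the filter $T$ have skeleton $B$ and central weights $\lambda_j$, and put $\eta=\frac12\prod_j\lambda_j$. Then $TX\ge\eta BX$ and $T^*X\ge\eta B^*X$.*

*Proof.* Suppose that $u\ge\vartheta\xi$, with $\xi$ binary and $0<\vartheta\le1/2$. Then $Au\ge\lambda\vartheta\xi$. By (2.3) for $t<\vartheta$, also $Mu\ge\vartheta\delta_r\xi$ and $M^*u\ge\vartheta\delta_r^*\xi$. Start from $X\ge\frac12X$ and iterate. ∎

The next lemma shows that accuracy on noiseless signals restricts every single pass.

**Lemma 2.4.** *There are $c,C>0$ with the following property. If $T$ has at most $d$ passes, $1/n\le\varepsilon\le c$ and $\mathcal R_1(T)\le\varepsilon$, then each pass satisfies $r\le Cn\varepsilon$ and $\lambda\ge c/(n\varepsilon)$.*

*Proof.* Let $V(u)=\sum_i|u_{i+1}-u_i|$. Put $\ell=\lceil16n\varepsilon\rceil$ and $h=\ell/n\le1/4$, and take $f(x)=\operatorname{dist}(x,2h\mathbb Z)$ without noise. The mean of $|f_{i+\ell}-f_i|=|h-2f_i|$ over a block of $\ell$ consecutive indices is at least $h/2$. The range $0\le i<n-\ell$ contains disjoint complete blocks of total length at least $n/2$. Hence
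$$\ell\,V(Tf)\ge\sum_{i<n-\ell}|(Tf)_{i+\ell}-(Tf)_i|\ge\ell/4-2n\varepsilon,$$
so that, whatever the number of passes,
$$V(Tf)\ge1/8.\tag{2.4}$$

All intermediate signals $u$ take values in $[0,h]$, so $V(u)=\int_0^hV(1_{\{u>t\}})\,dt$. By (2.3) and (J), neither $M$ nor $M^*$ increases $V$. For $t<h$, every run of ones of $1_{\{Mu>t\}}$ fills $I_n$ or has at least $r+1$ sites. Therefore
$$V(Mu)\le2\ell/(r+1).\tag{2.5}$$

Next, let $N_k=\sum_i\chi_{i-k}u_i$. By (2.1),
$$|(Au)_{k+1}-(Au)_k|\le\frac HZ\big(|N_{k+1}-N_k|+h|Z_{k+1}-Z_k|\big).$$
The sequences $(N_k)$ and $(Z_k)$ are convolutions of $(\chi_{-j})_{|j|<n}$ with $u$ and $1_{I_n}$, extended by zero. Their variations are thus at most $Z(V(u)+2h)$ and $2Z$. Moreover, by (2.1), their individual increments are at most $2Hh\chi_0$ and $2H\chi_0$. Consequently,
$$V(Au)\le H(V(u)+4h),\qquad V(Au)\le4H^2\ell\lambda.\tag{2.6}$$

It follows that $V(Tf)\le C(V(v)+h)$ for every intermediate signal $v$, including those directly after a map $A$. For small $h$, (2.4) gives $V(v)\ge c$. Now (2.5) and (2.6) yield $r\le C\ell$ and $\lambda\ge c/\ell$ for each pass of the form $D$. For the dual passes, apply this to $T^*$. ∎

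## 3. Cascades of Maximum and Minimum Operators

In this section we find the span that a cascade needs in order to suppress both kinds of noise. When the first operator has radius $r_1$, we write
$$\nu=2r_1+1,\qquad a=(1-q)^{-\nu},\qquad b=q^{-\nu}.$$
Thus $a=b^\rho$ and $b/a=a^{1/\gamma}$. We also set $\log^{(0)}L=L$.

**Theorem 3.1.** *Let $d\ge3$, and let $B$ be a cascade on $\mathbb Z$ with at most $d$ operators and span $s$. If $L$ is sufficiently large and*
$$\mathbb P((BX)_0=1)\le e^{-L},\qquad\mathbb P((B^*X)_0=1)\le e^{-L},$$
*then $s\ge cL^2(\log^{(d-3)}L)^\gamma$.*

*Proof.* Merge neighbouring operators of the same type, append operators of radius $0$, and pass to $B^*$ if necessary. We may then assume that there are exactly $d$ alternating operators, the first being a dilation. Let $B_j$ consist of the first $j$ of them, and let $s_j$ be its span. For a cascade $G$ put
$$\Phi(G,\ell)=-\log\mathbb P(GX=1\text{ on }\{1,\dots,\ell\}).$$
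Harris' inequality gives $\Phi(G,\ell')\le\lceil\ell'/\ell\rceil\Phi(G,\ell)$. Define
$$x_j=\Phi(B_j,s_j),\quad y_j=\Phi(B_j^*,s_j),\quad m_j=x_j\vee y_j,\quad R_j=s_{j+1}/s_j.$$
Prescribing $X=1$ on $2s_j-1$ sites shows that $m_j\le Cs_j$.

*Step 1: the effect of one operator.* Suppose that operator $j+1$ is a dilation of radius $r$. For an erosion, interchange $x$ and $y$. We claim that
$$x_{j+1}\le x_j,\qquad y_{j+1}\le2R_jy_j,\tag{3.1}$$
and that
$$x_{j+1}\le6\exp(-R_je^{-x_j}/3)\quad\text{if }R_je^{-x_j}\ge6.\tag{3.2}$$
Indeed, the dilation turns $s_j$ consecutive ones into $s_{j+1}$ consecutive ones. The dual erosion needs $2s_{j+1}-s_j$ consecutive ones to produce $s_{j+1}$, and $\lceil2R_j-1\rceil\le2R_j$. This proves (3.1).

In (3.2) we have $r\ge s_j$, so $\{1,\dots,s_{j+1}\}$ is covered by three intervals of $r$ sites. It suffices that $B_jX$ has a one in each of them. Each contains at least $R_j/3$ sites with independent outputs, and each output equals $1$ with probability at least $e^{-x_j}$. The probability of failure is therefore at most $3\exp(-R_je^{-x_j}/3)\le1/2$. Since $-\log(1-t)\le2t$ on $[0,1/2]$, (3.2) follows.

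*Step 2: an almost monotone quantity.* By (3.1), $Q_j=x_jy_j/s_j$ satisfies $Q_{j+1}\le2Q_j$. The hypothesis gives $x_d,y_d\ge L$. With $K=3\vee(2^ds/L^2)$, we obtain
$$Q_j\ge1/K,\qquad x_j\wedge y_j\ge c/K\qquad(1\le j\le d).\tag{3.3}$$
Comparison with (3.2) shows that $R_j\le Ce^{m_j}\log K$. Hence, by (3.1),
$$m_{j+1}\le Ce^{2m_j}\log K.\tag{3.4}$$

*Step 3: the first two operators.* We show that
$$m_2\le CK^{1/\gamma}.\tag{3.5}$$
Since $\Phi(B_1,1)=-\log(1-1/a)\le C/a$, we have $c/K\le x_1\le C\nu/a$. Thus $\nu\le C\log K$, and $y_2\le y_1\le m_1\le C\log K$. If $r_2<\nu$, then $R_1\le3$, and (3.5) follows from (3.1).

Now let $r_2\ge\nu$, so that $s_2\le3r_2$, and put $v=r_2/b$. Then
$$x_2\le\Phi(B_1,2s_2)\le Cs_2/a\le Cv\,a^{1/\gamma}.\tag{3.6}$$
By Lemma 2.2, $B_1^*X$ has a one in a given interval of $r_2$ sites with probability at least $1-e^{-v/4}$. Using three such intervals and Harris' inequality, we get $y_2\le3\psi(v)$, where $\psi(v)=-\log(1-e^{-v/4})$. Hence
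$$1/K\le Q_2\le C\psi(v)/a.$$
Inserting this bound for $a$ into (3.6) gives $x_2\le CK^{1/\gamma}v\,\psi(v)^{1/\gamma}$. The function $v\,\psi(v)^{1/\gamma}$ is bounded on $(0,\infty)$, so (3.5) holds.

*Step 4: conclusion.* Let $\mu_j=m_j\vee K^{1/\gamma}$. By (3.4), $\mu_{j+1}\le e^{C\mu_j}$. By (3.1), $L\le x_d\wedge y_d\le\mu_{d-1}$. Taking logarithms $d-3$ times and using (3.5), we find
$$c\log^{(d-3)}L\le\mu_2\le CK^{1/\gamma}.$$
For large $L$ this forces $K>3$. Then $K=2^ds/L^2$, and the theorem follows. ∎

The next theorem gives the matching construction.

**Theorem 3.2.** *Let $d\ge3$ and $\Lambda\ge3+\gamma$. For large $n$ there are positive integers*
$$r_1,\dots,r_d\le C_\Lambda(\log n)^2(\log^{(d-2)}n)^\gamma$$
*with the following property. Let $G$ be a cascade of $d$ alternating operators on $I_n$, starting with either type, whose $j$-th radius lies in $[r_j,r_j+2]$. Then $\mathbb P((GX)_i=1)\le n^{-\Lambda}$ for all $i\in I_n$.*

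*Proof.* Here constants may also depend on $\Lambda$. Put
$$t_1=1,\qquad t_j=\Lambda\log^{(d-j)}n\quad(2\le j\le d-1),\qquad t_d=t_{d-1}.$$
Let $r_1\ge1$ be minimal with $a^{1/\gamma}\ge C_1t_2$, so that $a\asymp t_2^\gamma$. With $s_j=1+2\sum_{l\le j}(r_l+2)$, define
$$r_2=\lceil C_2at_2\rceil,\qquad r_{j+1}=\lceil4t_{j+1}/t_{j-1}\rceil s_j\quad(2\le j<d).$$
We choose first $C_2$ and then $C_1$ large. By induction, $s_j\le Cat_{j-1}t_j$ for $j\ge2$, which gives the stated bound on the radii. For large $n$ it also gives
$$s_{j+1}\le Ct_{j+1}^{2+\gamma}\le e^{t_j}\qquad(2\le j<d).\tag{3.7}$$

Let $G_j$ consist of the first $j$ operators. We claim that, for $j\ge2$,
$$\mathbb P((G_jX)_i=1)\le\begin{cases}e^{-2t_j},&\text{if operator }j\text{ is an erosion},\\ e^{-t_{j-1}},&\text{if operator }j\text{ is a dilation}.\end{cases}$$
In the second case with $j=2$, the claim is made only for $i$ at distance at least $s_2$ from the ends of $I_n$.

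Suppose that operator $2$ is an erosion. Extend $X$ to $\mathbb Z$, which can only increase the first dilation, and apply Lemma 2.2 to $1-X$. The second window contains at least $r_2$ sites, so
$$\mathbb P((G_2X)_i=1)\le\exp(-cr_2/a).\tag{3.8}$$
This is at most $e^{-2t_2}$ by the choice of $C_2$. If operator $2$ is a dilation, the probability away from the ends is at most $(2r_2+5)/b\le e^{-1}$, by the choice of $C_1$.

Now let $j\ge2$. If operator $j+1$ is a dilation, the union bound and (3.7) give $s_{j+1}e^{-2t_j}\le e^{-t_j}$. If it is an erosion, its window contains at least $r_{j+1}/s_j-2\ge2t_{j+1}/t_{j-1}$ sites at distance at least $s_j$ from each other and from the ends. Independence then gives the bound $e^{-2t_{j+1}}$. This proves the claim, and the case $j=d$ is the theorem. ∎

## 4. Quantitative Estimates

We can now state the main result.

**Theorem 4.1.** *Fix $q\in(0,1/2)$, and let all kernels satisfy (K1) or (K2). As $n\to\infty$, the following hold.*

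*(i) For $1\le p\le\infty$, $\ q\le\mathcal E_{1,p}(n)\le1$.*

*(ii) For $1\le p\le2$,*
$$\mathcal E_{2,p}(n)\asymp\varepsilon_n:=\big(n^{\rho-1}\log n\big)^{1/(1+(p-1)\rho)}.$$

*(iii) For fixed $d\ge3$ and $1\le p\le\infty$,*
$$\mathcal E_{d,p}(n)\asymp\frac{(\log n)^2\,(\log^{(d-2)}n)^\gamma}{n}.$$

*All upper bounds are attained by Kantorovich passes.*

*Proof.* **Part (i).** We have $DX\ge AX$ and $\mathbb E(AX)_i=q$, so (2.2) gives $\mathcal R_1\ge q$. The same argument applies to any filter whose passes all have the same type. The upper bound is trivial.

**Upper bounds in (ii) and (iii).** Given an integer $r\ge1$, let $\sigma'$ be a smooth even probability density which is nonincreasing on $[0,\infty)$, constant on $[0,r+1]$ and zero on $[r+2,\infty)$. Then $\sigma$ satisfies our assumptions, $w(j)=1$ for $|j|\le r$, and $w(j)=0$ for $|j|>r+2$. Hence $\delta_r\le M\le\delta_{r+2}$.

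Let $T$ consist of alternating Kantorovich passes of this kind, with parameters $r_1,\dots,r_d$, starting with $M$. Then $T\le G$ and $T^*\le G'$ for alternating cascades $G,G'$ whose $j$-th radii lie in $[r_j,r_j+2]$. Let $s$ bound their spans, and let $\xi,\xi'$ be the indicators of salt and pepper.

Put $t=\max_{|l-i|\le s}f_l$. Within distance $s$ of $i$ we have $Y\le t+(1-t)\xi$, so $(TY)_i\le t+(G\xi)_i$. Together with the dual estimate, this gives
$$|TY-f|\le s/n+G\xi+G'\xi'.\tag{4.1}$$
Both $\xi$ and $\xi'$ are stochastically dominated by $X$. The upper bound in (iii) now follows from Theorem 3.2, with $\Lambda\ge p$ if $p<\infty$ and with a union bound if $p=\infty$.

For (ii), take $r_1$ minimal with $b\ge n\varepsilon_n^{1-p}$, and put $r_2=\lceil Ca\log n\rceil$. Since $a=b^\rho$, the definition of $\varepsilon_n$ gives $s\asymp r_2\asymp n\varepsilon_n$. For large $C$, (3.8) gives $\mathbb P((GX)_i=1)\le n^{-2}\le\varepsilon_n^p$.

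The expected number of ones of $\delta_{r_1}^*X$ is at most $n/b+Cb^{-1/2}$, where the second term accounts for the truncated windows. Since $p\le2$, we have $b\le Cn^2$, so this number is at most $Cn/b$. Thus $\mathbb E\|G'X\|_p^p\le Cr_2/b\le C\varepsilon_n^p$, and (4.1) gives the upper bound in (ii).

**Lower bound in (iii).** Let $T$ have at most $d$ passes, and put $\varepsilon=\mathcal R_1(T)\vee n^{-1}$. We may assume that $\varepsilon\le(\log n)^{3+\gamma}/n$. By Lemma 2.4, the skeleton $B$ has span at most $Cn\varepsilon$, and $\eta\ge(\log n)^{-C}$. At central sites, $B$ acts as it does on $\mathbb Z$. Lemma 2.3 and (2.2) therefore show that both probabilities in Theorem 3.1 are at most $C\varepsilon/\eta\le n^{-1/2}$. That theorem, with $L=\frac12\log n$, gives the assertion.

**Lower bound in (ii).** Put $\varepsilon=\mathcal R_p(T)\vee n^{-1}$, and assume that $\varepsilon\le\varepsilon_n$. By the proof of (i) and duality, we may take $T=M_2^*A_2M_1A_1$. Here the loss $\eta$ in Lemma 2.3 matters, and we must compensate for it.

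Let $\theta=(\log n)^{-2}$. For each of the two kernels, define
$$J=\{m:|m|<n,\ \chi_m\ge\theta Z\}$$
if it satisfies (K1), and $J=\{0\}$ otherwise. We claim that
$$|J_j|\ge c/\lambda_j\qquad(j=1,2).\tag{4.2}$$
If (K1) fails, this holds because $\lambda\ge1/H$. Under (K1), it suffices to show that $\sum_{m\in J}\chi_m\ge Z/4$.

Suppose not. For each $k$, the numbers $\chi_{i-k}/Z$ with $i\in I_n$ and $i-k\notin J$ are then smaller than $\theta$, and their sum lies in $[1/4,1]$. By Hoeffding's inequality, $AX\ge q/8$ on all of $I_n$ with probability at least $1-ne^{-c/\theta}\ge1/2$. For the first kernel, this event implies $TX\ge q/8$, contradicting $\varepsilon\le\varepsilon_n$. So the claim holds for $j=1$, and $\lambda_1\ge\theta$. For the second kernel, the event implies $A_2M_1A_1X\ge\theta A_2X\ge\theta q/8$. Hence $TX\ge\theta q/8$, which is again a contradiction. This proves (4.2).

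Each $J_j$ is thus an interval containing $0$, with at most $1/\theta$ points, on which $\chi_m\ge\theta Z$. In particular $\eta\ge\theta^2/2$. Put
$$s=2r_2+1,\qquad \nu'=\nu+|J_1|+|J_2|-2.$$
By Lemma 2.4, $\nu,s\le Cn\varepsilon$.

At a central site $i$, we have $(TX)_i\ge\theta^2$ as soon as $X$ has a one in each of the $s$ intervals
$$l+J_2+[-r_1,r_1]+J_1,\qquad|l-i|\le r_2.$$
Each interval has $\nu'$ sites. By Harris' inequality and (2.2),
$$\varepsilon\ge c\theta^2\exp\big(-Cs(1-q)^{\nu'}\big).$$
By (4.2), $(1-q)^{|J_j|}\le C\lambda_j^2$. Since $\varepsilon\le n^{-c}$, it follows that
$$\log n\le Cs(1-q)^{\nu'}\le C\eta^2s/a.\tag{4.3}$$

On the other hand, $T^*X\ge\eta\,\delta_{r_2}\delta_{r_1}^*X$. Lemma 2.2 and (2.2) give $\varepsilon^p\ge c\eta^p(1-e^{-s/(4b)})$. As $\varepsilon/\eta\to0$, we obtain $s/b\le C(\varepsilon/\eta)^p$. Insert this into (4.3), using $a=b^\rho$, $\eta\le1$ and $p\rho\le2$:
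$$\log n\le C\eta^{2-p\rho}s^{1-\rho}\varepsilon^{p\rho}\le C(n\varepsilon)^{1-\rho}\varepsilon^{p\rho}.$$
This says that $\varepsilon\ge c\varepsilon_n$, and the proof is complete. ∎

For Kantorovich passes, a lower bound remains when their number is unrestricted. Let $\omega=(1+\sqrt5)/2$ and $\kappa=2\log_2\omega=1.388\ldots$.

**Theorem 4.2.** *There are $c,n_0>0$, depending only on $q$, such that for $n\ge n_0$ every filter $T$ consisting of any number of Kantorovich passes satisfies*
$$\mathcal R_1(T)\ge c\,\frac{(\log n)^\kappa}{n}.$$

*Proof.* Put $\varepsilon=\mathcal R_1(T)\vee n^{-1}$, and assume that $\varepsilon\le n^{-1/2}$. Split the skeleton $B$ into steps of radius $1$, and let $B_\tau$ consist of the first $\tau$ steps. Let $z(\tau)$ be the number of dilations minus the number of erosions among them. Define
$$g^+(\tau)=2\max_{0\le\tau'\le\tau}z(\tau'),\qquad g^-(\tau)=-2\min_{0\le\tau'\le\tau}z(\tau').$$
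Let $W^\pm$ be the final values of $g^\pm$, and let $W=W^++W^-$.

*Step 1: $W\le Cn\varepsilon$.* Take $f,\ell,h$ as in (2.4). By (2.3), for $0<t<h$ the signal $1_{\{Tf>t\}}$ arises from $1_{\{f>t\}}$ by a cascade. Its dilations are at least as large as those of $B$, and its erosions are at most as large. At some moment its net dilation is therefore at least $W^+/2$.

Consider a run of zeros at that moment which does not touch the ends of $I_n$. By (J), its two jumps were initially at least $W^++1$ apart, and different runs give disjoint initial stretches. So from that moment on there are at most $2n/(W^++1)+2$ jumps. Integration over $t$ yields
$$1/8\le V(Tf)\le2\ell/(W^++1)+2h.$$
Thus $W^+\le Cn\varepsilon$. The same argument for $T^*$ bounds $W^-$.

*Step 2: small surviving sets.* We work on $\mathbb Z$ and identify sets with their indicators. Call $E\subset[1,l]$ a *seed of length $l$ at time $\tau$* if $g^-(\tau)<l$ and
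$$B_{\tau_0}E\supset[1-z(\tau_0),\,l+z(\tau_0)]$$
for some $\tau_0\le\tau$ with $2z(\tau_0)=g^+(\tau_0)$. Since these intervals stay nonempty, the inclusion persists at all times from $\tau_0$ to $\tau$.

In particular, it holds at the last time $\tau_1\le\tau$ with $2z(\tau_1)=g^+(\tau)$. At time $\tau_1$, the intervals produced by $E$ and by $E+l+g^+(\tau)$ are adjacent. The union of these two sets is therefore a seed of length $2l+g^+(\tau)$ at time $\tau$, with $2|E|$ points. The same holds for $B^*$, with $z$ replaced by $-z$ and $g^+,g^-$ interchanged.

We maintain a seed of length $l^+$ for $B$ and one of length $l^-$ for $B^*$, both initially $\{1,2\}$. When a step raises $g^-$ to $l^+$, we replace the first seed by its double, formed just before that step. The new length is $2l^++g^+$. When a step raises $g^+$ to $l^-$, we double the second seed likewise. All lengths are even, and $g^\pm$ increase in steps of $2$, so both sets are seeds at all times.

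Just after the $m$-th replacement, put
$$P_m=l^++l^-,\qquad U_m=(l^++g^+)\wedge(l^-+g^-),$$
with $P_0=4$ and $U_0=2$. Suppose, by symmetry, that the next replacement concerns $l^+$. At that time $S:=g^++g^-=g^++l^+\ge U_m$, and $l^+$ increases by $S$. Hence
$$P_{m+1}\ge P_m+U_m,\qquad U_{m+1}=2S\wedge P_m\ge2U_m\wedge P_m.$$
By induction, $U_m\ge\omega^m$ and $P_m\ge\omega^{m+1}$. If there are $m$ replacements in all, the final seeds satisfy $|E^+||E^-|=2^{m+2}$, and $W\ge\omega^{m-1}$ provided $m\ge1$.

*Step 3: conclusion.* The final seeds have length at most $2W+2$. Their evolutions stay in intervals of at most $3W+2=o(n)$ sites and are nonempty at the end. So for each central site $i$, some translate of $E^+$ has the property that $X=1$ on it forces $(BX)_i=1$. The same is true of $E^-$ and $B^*$.

Lemma 2.3, with $\eta=1/2$, and (2.2) give $\varepsilon\ge cq^{|E^\pm|}$. Hence $|E^\pm|\ge c\log n$ and $2^m\ge c(\log n)^2$. It follows that $Cn\varepsilon\ge W\ge c(\log n)^\kappa$. ∎

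## 5. Applications

The salt and pepper experiment in [10] uses a kernel of the form $\chi(x)=1/(1+\beta x^2)$. These kernels satisfy (K1) for every $\beta>0$, so Theorem 4.1 covers every tuning of $\beta$ and of the slope of $\sigma$.

For a single Durrmeyer pass and a constant signal $t<1/2$, the inequality $D\ge A$ gives
$$\mathbb E(DY)_i-t\ge q(1-2t)$$
at noise density $q$. This is compatible with the small error reported in [10] when $q$ is small. However, neither more samples nor another kernel can remove this bias.

The competing filter $1-K(1-Kg)$ of [10] has two passes, so the lower bound in Theorem 4.1(ii) applies to it. Our construction attaining that bound uses very different widths: a first window of order $\log n$ and a second one of polynomial size. Table 1 lists the resulting exponents.

| $q$ | Two passes, $L^1$: $1-\rho$ | Two passes, $L^2$: $\frac{1-\rho}{1+\rho}$ | Three or more passes: $\gamma$ |
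|---|---|---|---|
| 0.10 | 0.954 | 0.912 | 0.048 |
| 0.25 | 0.792 | 0.656 | 0.262 |
| 0.40 | 0.443 | 0.284 | 1.260 |

*Table 1. Powers of $1/n$ for two passes, and the power of the iterated logarithm for three or more.*

Finally, consider the moving median with an odd window of about $C\log n$ samples. Since $q<1/2$, Hoeffding's inequality shows that salt and pepper each occupy less than half of every window, except with probability at most $n^{-\Lambda}$. Here $\Lambda$ can be made as large as we wish by increasing $C$. Outside this exceptional event, the median lies between the extreme values of $f$ on the window. Hence its error $\mathcal R_p$ is $O(n^{-1}\log n)$. By Theorems 4.1 and 4.2, this is of smaller order than the error of any fixed number of Durrmeyer passes satisfying (K1) or (K2), and of any number of Kantorovich passes.

## 6. Concluding Remarks

For Lipschitz signals under salt and pepper noise, and kernels satisfying (K1) or (K2), the optimal errors form a strict hierarchy. For every fixed $d$, a suitable filter with $d+1$ Kantorovich passes has asymptotically smaller worst-case mean absolute error than all filters with $d$ Durrmeyer passes. The worst case includes noiseless signals and the constants $0$ and $1$, and the lower bounds use both. These statements do not exclude an advantage of averaging for a particular signal and sample size, or for Gaussian noise.

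We have not determined the two-pass order for $p>2$. For an unlimited number of passes, Theorem 4.2 covers only Kantorovich passes, and we do not claim that its exponent is sharp.
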